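# Exact Minimax Performance of Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a tensor of fixed order $K\ge3$ can be estimated when only the singular values of its unfoldings are constrained. For Gaussian noise of known variance, we show that the minimax squared error is the value of an explicit concave program, up to a remainder that is negligible for tensors of large effective rank. A polynomial-time estimator that does not know the singular values attains this value up to the same remainder.

We obtain the leading constant in three settings: noisy tensor decomposition, random Gaussian design, and completion of a randomly rotated tensor from a constant fraction of its entries. For example, a randomly rotated $n\times\cdots\times n$ tensor with mode ranks $\alpha n$ can be completed with vanishing relative error from any fraction of its entries above $\alpha^K$, and no smaller fraction suffices. We also find the exact minimax risk of overlapped Schatten 1-norm balls in a polynomially wide range of radii. Convex tensor decomposition can miss this risk by a power of $n$.

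## 1 Introduction

Multi-way data are commonly summarized by a Tucker decomposition. Such data are rarely of exactly low rank. Instead, the singular values of each unfolding decay gradually, and one would like to know what this decay is worth statistically.

Tomioka, Suzuki, Hayashi and Kashima [18] analyzed least squares regularized by the overlapped Schatten 1-norm. They bounded its error in terms of a *normalized rank*, and they asked at what fraction of observed entries generalization begins. Mu et al. [14] later showed that this estimator needs many more measurements than there are parameters.

Optimal rates are now known for tensors of exactly low rank, under conditions on the signal strength [8, 20, 21]. Rates are also known for a latent variable model of high rank [12], and Gerard and Hoff [7] proposed tuning the shrinkage of each mode by an unbiased risk estimate. To our knowledge, the leading constant of the minimax risk has not been found for Tucker rank or Schatten norm classes. Rates alone cannot locate a threshold when the ranks are proportional to the dimensions.

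In this paper, we identify a quantity $\Phi$ that governs the best possible estimator. It is the value of a concave program whose constraints are the squared singular values of the unfoldings. The optimal estimator shrinks the core entry $(i_1,\dots,i_K)$ by the factor
$$\Big(1-\sqrt{a_{1i_1}+\dots+a_{Ki_K}}\Big)_+,$$
where the weights $a_{kj}$ solve the dual program. We prove the following results.

- In noisy tensor decomposition, the minimax risk is $\Phi$ up to an explicit remainder (Theorem 2).
- In random Gaussian design, when the corresponding remainder vanishes, the minimax risk is given by a scalar equation involving $\Phi$. The same holds for completing a randomly rotated tensor with roughly balanced dimensions from a constant fraction of its entries (Theorem 3).
- For $n\times n\times n$ tensors of overlapped norm at most $B$, the minimax denoising risk is $(1+o(1))\sigma^2r^3/4$, where $r=(3B^2/\sigma^2)^{1/4}$, provided that $\sqrt{n\log n}\ll r\le n$. Our estimator attains it when $r\gg n^{3/4}$. Lowering this exponent would refute the conjectured hardness of tensor PCA. Section 4 treats every order.

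Tensors admit such an exact answer because the Gram matrices of their unfoldings have far fewer entries than the tensor itself. They can therefore be learned from a negligible part of the data. This fails for matrices, for which exact worst-case risks are known for particular estimators such as soft thresholding [6].

Several ingredients come from earlier work. Pairing a linear filter with a least favorable Gaussian prior is Pinsker's method [16]. It was developed for matrix constraints, up to logarithmic factors, in [11], and for random design in [4, 15]. Estimation through Gram matrices of unfoldings appears in [13, 22]. A scalar equation linking minimax denoising to undersampling appears in [5] for message passing. The Gaussian ridge formula that we use is known [9], and its counterpart for completion is an instance of free subordination [2].

## 2 Notation

In this section, we define $\Phi$ and derive its dual form.

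Let $\mathcal W\in\mathbb R^{n_1\times\cdots\times n_K}$, and put
$$N=\prod_kn_k,\qquad \bar n_k=N/n_k,\qquad n_{\max}=\max_kn_k,\qquad \nu=\sqrt N+n_{\max}.$$
Throughout, $K$ is fixed and $n_k\ge\log N$ for all $k$. Constants $C$ depend only on $K$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_{S_1}$ for the Schatten 1-norm. The overlapped Schatten 1-norm is $|||\mathcal W|||_{S_1}=K^{-1}\sum_k\|W_{(k)}\|_{S_1}$, where $W_{(k)}$ is the mode-$k$ unfolding.

The mode-$k$ Gram matrix $S_k(\mathcal W)=W_{(k)}W_{(k)}^\top$ has eigenvalues $s_{k1}(\mathcal W)\ge s_{k2}(\mathcal W)\ge\cdots$. A *profile* $s=(s_{kj})$ consists of $K$ nonincreasing, nonnegative sequences. It defines the class
$$\Theta(s)=\{\mathcal W:\ s_{kj}(\mathcal W)\le s_{kj}\ \text{ for all }k,j\}.$$
For $\tau>0$, with $i=(i_1,\dots,i_K)$ ranging over all positions, define
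$$\Phi_\tau(s)=\max\Big\{\sum_i\frac{\tau v_i}{\tau+v_i}\ :\ v\ge0,\ \ \sum_{i:\,i_k=j}v_i\le s_{kj}\ \text{ for all }k,j\Big\}.\tag{1}$$
Remainders are expressed through
$$\rho_s(x)=\sum_{k,j}\min(s_{kj},x).$$
Both quantities increase with $s$. The ratios $\Phi_\tau/\tau$ and $\rho_s(x)/x$ are nonincreasing.

We regard $N\times N$ matrices as operators on tensors. A filter $H$ applied to $\mathcal W$ plus white noise of variance $\tau$ has risk
$$R_\tau(H,\mathcal W)=\|(I-H)\mathcal W\|^2+\tau\|H\|^2 .$$
For $n_k\times n_k$ matrices $0\preceq A_k\preceq I$, let $A=\sum_kI\otimes\cdots\otimes A_k\otimes\cdots\otimes I$ be their Kronecker sum. For positive semidefinite $S=(S_1,\dots,S_K)$, put
$$H_A=(I-\sqrt A)_+,\qquad J_\tau(A;S)=\tau\|H_A\|^2+\sum_k\langle A_k,S_k\rangle .$$

**Lemma 1.** *If $S_k$ has eigenvalues $s_{kj}$, then $\Phi_\tau(s)=\min_AJ_\tau(A;S)$. The minimum is attained with each $A_k$ diagonal in an eigenbasis of $S_k$. Moreover, $R_\tau(H_A,\mathcal W)\le J_\tau(A;S(\mathcal W))$.*

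*Proof.* For $x\ge0$ we have $\sup_{v\ge0}\{\tau v/(\tau+v)-xv\}=\tau(1-\sqrt x)_+^2$. Lagrange duality for the linear constraints in (1) gives
$$\Phi_\tau(s)=\min_{a\ge0}\ \tau\sum_i\Big(1-\sqrt{\textstyle\sum_ka_{ki_k}}\Big)_+^2+\sum_{k,j}a_{kj}s_{kj}.$$
A multiplier above one can be lowered to one without changing the first sum. Non-diagonal $A_k$ do not help, because $\|H_A\|$ depends only on their spectra and von Neumann's trace inequality applies to the remaining terms. Finally, $(I-H_A)^2\preceq A$ and $\langle\mathcal W,A\mathcal W\rangle=\sum_k\langle A_k,S_k(\mathcal W)\rangle$. ∎

## 3 Theory

We first give a deterministic guarantee for the estimator and construct a prior that matches it. Section 3.2 applies both to noisy tensor decomposition. Section 3.3 treats random Gaussian design and completion.

### 3.1 Main result

Let $\mathcal W^*$ have Gram matrices $S_k$ and profile $s^*$. Suppose that we have positive semidefinite estimates $\tilde S_k$, with eigenvalues $\tilde s_{kj}$. For $\eta\in[0,1)$, we solve the following convex program in $\sum_kn_k$ variables:
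$$\underset{0\le a_{kj}\le1}{\text{minimize}}\quad\tau\sum_ih_i^2+\sum_{k,j}\Big(a_{kj}\tilde s_{kj}+\frac{\eta}{n_k}a_{kj}^2\Big),\qquad h_i=\Big(1-\sqrt{\eta+\textstyle\sum_ka_{ki_k}}\Big)_+ .\tag{2}$$
Let $A_k$ have eigenvalues $a_{kj}$ in the eigenbasis of $\tilde S_k$. Let $H$ have eigenvalues $h_i$ in the product of these bases. We measure the errors of the estimates by
$$d_k=\sup_{0\preceq X\preceq I}\Big|\langle X,\tilde S_k\rangle^{1/2}-\langle X,S_k\rangle^{1/2}\Big|,\qquad\delta^2=\sum_kd_k^2,\qquad\delta_1=\sum_k\|\tilde S_k-S_k\|_{S_1}.$$
Note that $\delta_1\le\sum_k2d_k(2\|\mathcal W^*\|+d_k)$.

**Theorem 1.** *If $\eta=0$, then*
$$R_\tau(H,\mathcal W^*)\le\big(\sqrt{\Phi_\tau(s^*)}+2\delta\big)^2 .\tag{3}$$
*If $\eta>0$, then*
$$R_\tau(H,\mathcal W^*)\le\tau\operatorname{Tr}H+\eta\|\mathcal W^*\|^2+\delta_1,\qquad\tau\operatorname{Tr}H\le\Phi_\tau(s^*)+\delta_1+2K\eta.\tag{4}$$
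*In this case $\Sigma=\tau H(I-H)^{-1}$ satisfies $\|\Sigma\|_{\rm op}\le\tau/\sqrt\eta$ and $\operatorname{Tr}\Sigma\le\operatorname{Tr}\tilde S_1+2\eta$.*

*Proof.* By the triangle inequality, $|J_\tau(A;\tilde S)^{1/2}-J_\tau(A;S)^{1/2}|\le\delta$ for every $A$. Apply this to the minimizers for $\tilde S$ and for $S$. Lemma 1 then gives (3).

Now let $\eta>0$, and let $v_i=\tau h_i/(1-h_i)$ be the eigenvalues of $\Sigma$. The partial derivative of the objective at $a_{kj}=1$ is positive. The optimality conditions are therefore
$$\sum_{i:\,i_k=j}v_i\le\tilde s_{kj}+2\eta a_{kj}/n_k,\qquad\text{with equality if }a_{kj}>0 .\tag{5}$$
Together with $1-h_i\ge\sqrt\eta$, they give the bounds on $\Sigma$. They also give
$$\sum_k\langle A_k,\tilde S_k\rangle\le\sum_iv_i\sum_ka_{ki_k}\le\sum_iv_i(1-h_i)^2=\tau\operatorname{Tr}H-\tau\|H\|^2 .$$
Since $(I-H)^2\preceq\eta I+A$, the first inequality in (4) follows.

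By (5), $v$ is feasible in (1) for the profile of the matrices $\tilde S_k+2\eta I/n_k$, and its value is $\tau\operatorname{Tr}H$. Lemma 1 bounds the optimum for that profile by $\Phi_\tau(s^*)+\delta_1+2K\eta$. ∎

The next lemma supplies the prior for our minimax lower bounds.

**Lemma 2.** *Let $s$ be a profile, $\tau>0$ and $0<\varepsilon<1/2$. There is a feasible $v$ in (1) with $\max_iv_i\le\tau/\varepsilon$ and*
$$\sum_i\frac{\tau v_i}{\tau+v_i}\ge(1-2\varepsilon)\Phi_\tau(s)-C\varepsilon^{-4}\rho_s(\tau n_{\max}),$$
*such that a tensor with independent $N(0,v_i)$ entries lies in $\Theta(s)$ with probability at least $1-KN^{-4}$.*

*Proof.* Start with a maximizer of (1). Set it to zero on every slice with $s_{kj}\le x:=C_1\varepsilon^{-4}\tau n_{\max}$. This costs at most $\rho_s(x)$. Then replace $v_i$ by $(1-\varepsilon)\min(v_i,\tau/\varepsilon)$. This retains at least a fraction $(1-\varepsilon)/(1+\varepsilon)$ of the objective.

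Let $X$ consist of the surviving rows of the mode-$k$ unfolding of the random tensor, with row $j$ divided by $\sqrt{s_{kj}}$. For a unit vector $u$, we have $\mathbb E\|X^\top u\|^2\le1-\varepsilon$. As a function of the underlying standard normal variables, $\|X^\top u\|$ has squared Lipschitz constant at most $\tau/(\varepsilon x)$. Hence
$$\mathbb P(\|X^\top u\|>1-\varepsilon/4)\le\exp\big(-C_1n_{\max}/(32\varepsilon)\big).$$
Take a union bound over an $\varepsilon/4$-net of size at most $(12/\varepsilon)^{n_k}$. For large $C_1$, we obtain $\|X\|_{\rm op}\le1$ with probability at least $1-N^{-4}$. On this event, the Gram matrix is at most $\operatorname{diag}(s_{k1},s_{k2},\dots)$. ∎

### 3.2 Noisy tensor decomposition

In this subsection, we observe $\mathcal Y=\mathcal W^*+\sigma\mathcal Z$, where $\mathcal Z$ is standard Gaussian and $\sigma$ is known. It remains to estimate the Gram matrices.

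**Lemma 3.** *Let $\mathcal Y=\mathcal W^*+\sqrt\tau\mathcal Z$ and $\lambda=C_0\tau\nu$, with $C_0$ a large constant. The estimates*
$$\tilde S_k=\big(Y_{(k)}Y_{(k)}^\top-(\tau\bar n_k+\lambda)I\big)_+$$
*satisfy $\mathbb E\delta^2\le C(\rho_{s^*}(\tau\nu)+\tau)$.*

*Proof.* Fix $k$, and write $W,Y,Z$ for the unfoldings. Let $\Pi$ project onto the $r$ right singular vectors of $W$ whose squared singular values exceed $\tau\nu$. Put $W_0=W(I-\Pi)$ and $S^\circ=Y\Pi Y^\top$. Then $YY^\top-\tau\bar n_kI=S^\circ+\Xi$, where
$$\Xi=W_0W_0^\top+\sqrt\tau(W_0Z^\top+ZW_0^\top)+\tau(ZZ^\top-\bar n_kI)-\tau Z\Pi Z^\top .$$
We have $\|W_0\|_{\rm op}^2\le\tau\nu$, and both $W_0$ and $\Pi$ have rank at most $n_k$. For $x\ge1$, the standard bounds on Gaussian singular values thus give $\|\Xi\|_{\rm op}\le Cx\tau\nu$ with probability at least $1-Ce^{-xn_k}$.

If $\|\Xi\|_{\rm op}\le\lambda$, then $\tilde S_k$ has rank at most $r$ and $\|\tilde S_k-S^\circ\|_{\rm op}\le2\lambda$. Hence $\|\tilde S_k-S^\circ\|_{S_1}\le4\lambda r$. Otherwise this norm is at most $2n_k\|\Xi\|_{\rm op}$, which contributes at most $C\tau$ to the expectation. Finally,
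$$d_k\le\|Y\Pi-W\|+\|\tilde S_k-S^\circ\|_{S_1}^{1/2},\qquad\mathbb E\|Y\Pi-W\|^2=\|W_0\|^2+\tau n_kr ,$$
and $\|W_0\|^2+\tau\nu r=\sum_j\min(s^*_{kj},\tau\nu)$. ∎

The proof tolerates a small perturbation. Suppose that the signal in $\mathcal Y$ is a possibly random multiple $\mathcal W'$ of $\mathcal W^*$, with $\|\mathcal W'-\mathcal W^*\|^2\le\tau\nu$. Then the bound on $\Xi$ still holds, and the bound on $d_k$ increases by $\|\mathcal W'-\mathcal W^*\|$.

**Theorem 2.** *For $0<\varepsilon<1/2$, there is a polynomial-time estimator $\hat{\mathcal W}$, depending only on $\sigma$ and $\varepsilon$, such that for every profile $s$,*
$$\sup_{\mathcal W^*\in\Theta(s)}\mathbb E\|\hat{\mathcal W}-\mathcal W^*\|^2\le(1+3\varepsilon)\Phi_{\sigma^2}(s)+C\varepsilon^{-2}\big(\rho_s(\sigma^2\nu)+\sigma^2\big).$$
*Conversely, every estimator, even one that knows $s$, satisfies*
$$\sup_{\mathcal W^*\in\Theta(s)}\mathbb E\|\hat{\mathcal W}-\mathcal W^*\|^2\ge(1-2\varepsilon)\Phi_{\sigma^2}(s)-C\varepsilon^{-4}\big(\rho_s(\sigma^2n_{\max})+\sigma^2\big).$$

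*Proof.* Draw an independent standard Gaussian tensor $\mathcal Z'$. The tensors $\mathcal Y'=\mathcal Y+\sigma\mathcal Z'/\sqrt\varepsilon$ and $\mathcal Y''=\mathcal Y-\sigma\sqrt\varepsilon\mathcal Z'$ are independent. Their noise variances are $\sigma^2(1+1/\varepsilon)$ and $\sigma^2(1+\varepsilon)$.

Apply Lemma 3 to $\mathcal Y'$, solve (2) with $\tau=\sigma^2$ and $\eta=0$, and return $H\mathcal Y''$. By (3), the conditional risk is at most $(1+\varepsilon)(\sqrt{\Phi_{\sigma^2}(s)}+2\delta)^2$. Since $\mathbb E\delta^2\le C\varepsilon^{-1}(\rho_s(\sigma^2\nu)+\sigma^2)$, the upper bound follows.

For the lower bound, use the prior of Lemma 2 with $\tau=\sigma^2$. Its Bayes risk is $\sum_i\tau v_i/(\tau+v_i)$. With probability at least $1-CN^{-4}$, a draw lies both in $\Theta(s)$ and in the ball of squared radius $4N\sigma^2/\varepsilon$. Project the given estimator onto this ball. This does not increase its loss on the stated event. By the Cauchy–Schwarz inequality, the complementary event then contributes at most $C\sigma^2/\varepsilon$ to its average risk. ∎

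### 3.3 Random Gaussian design and tensor completion

In this subsection, we observe $y_i=\langle\mathcal X_i,\mathcal W^*\rangle+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussian variables, and $\sigma\ge0$ is fixed and known. We let $N\to\infty$ and allow the profile to vary with $N$. We normalize it by $\sum_js_{kj}\le1$ for all $k$, so that $\|\mathcal W^*\|\le1$. We consider two designs.

**(G) Random Gaussian design.** There are $M\to\infty$ independent standard Gaussian tensors $\mathcal X_i$, and $\rho_s(\nu/M)\to0$. In this case we set $m=0$.

**(C) Completion.** Each position $i$ is observed independently with a fixed probability $m\in(0,1)$. Here $\mathcal X_i=\sqrt Ne_i$ and $M=mN$. We assume that $N^c\le n_k\le N^{1/2-c}$ for a fixed $c>0$, which implies $\rho_s(\nu/M)\to0$. An arbitrary member of $\Theta(s)$ is rotated in each mode by an unknown, independent Haar orthogonal matrix, as in the experiments of [18]. The risk is averaged over these rotations.

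For $t>\sigma^2$, put
$$\psi(t)=\frac{t(t-\sigma^2)}{t-m\sigma^2},$$
and let $\psi(\sigma^2)=0$. Define
$$t^*=\sup\{t>\sigma^2:\ \Phi_{t/M}(s)\ge\psi(t)\},\qquad e^*(s)=\psi(t^*),\tag{6}$$
with $t^*=\sigma^2$ if the set is empty. Without noise, $\psi(t)=t$ for both designs.

**Theorem 3.** *Under (G) or (C),*
$$\inf_{\hat{\mathcal W}}\sup_{\Theta(s)}\mathbb E\|\hat{\mathcal W}-\mathcal W^*\|^2=e^*(s)+o(1).$$
*For every $\varepsilon>0$, a polynomial-time estimator that does not depend on $s$ has risk at most $e^*(s)+\varepsilon+o(1)$.*

We will repeatedly use the following stability property. Let $\sigma>0$, and let $f\ge0$ be bounded and continuous, with $f(t)/t$ nonincreasing. The derivative of $\psi(t)/t$ is bounded away from zero on bounded intervals. Thus $f=\psi$ has a unique solution $t_f\ge\sigma^2$, and for bounded $t\ge\sigma^2$,
$$(t-t_f)_+\le C(\psi(t)-f(t))_+,\qquad(t_f-t)_+\le C(f(t)-\psi(t))_+ .\tag{7}$$
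Constants in this subsection may depend on $\sigma$ and $m$.

Let $\mathfrak X$ be the observation operator. For a covariance $\Sigma$, define
$$\hat{\mathcal W}_\Sigma=\Sigma\mathfrak X^*(\sigma^2I+\mathfrak X\Sigma\mathfrak X^*)^{-1}y,\qquad f_\Sigma(t)=t\operatorname{Tr}\big[\Sigma(tI+M\Sigma)^{-1}\big].$$
Write $\operatorname{tr}=\operatorname{Tr}/N$. We call a sequence of covariances *flat* if, for every fixed polynomial $q$, the entries of $q(M\Sigma)-(\operatorname{tr}q(M\Sigma))I$ tend to zero uniformly. The next lemma shows how flatness interacts with random sampling.

**Lemma 4.** *Let $D$ be diagonal with independent Bernoulli$(m)$ entries, and let $T=D-mI$. Let $F_1,\dots,F_p$ be deterministic matrices with spectral norms at most one and entries at most $\zeta$ in absolute value. Then every entry of $Q=F_1TF_2\cdots TF_p$ has $L^2$ norm at most $C_{p,m}\zeta$.*

*Proof.* We use induction on $p$; the case $p=1$ is the hypothesis. Let $\partial_l$ denote the difference between the values at $D_l=1$ and $D_l=0$. Telescoping gives
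$$\partial_lQ_{ij}=\sum_{u=1}^{p-1}(F_1T\cdots F_u)_{il}\big|_{D_l=1}\ (F_{u+1}T\cdots F_p)_{lj}\big|_{D_l=0}.$$
By hypercontractivity, the $L^4$ and $L^2$ norms of a polynomial of bounded degree in $D$ are comparable. Fixing $D_l$ increases these norms by at most a constant factor. The induction hypothesis therefore gives
$$\|\partial_lQ_{ij}\|_{L^2}\le C\zeta b_l,\qquad b_l=\sum_u\|(F_{u+1}T\cdots F_p)_{lj}\|_{L^2},\qquad\sum_lb_l^2\le p^2 .$$
The Efron–Stein inequality yields $\operatorname{Var}Q_{ij}\le C\zeta^2$. The same bound on differences applies to $Q'=F_2T\cdots F_p$, so
$$|\mathbb EQ_{ij}|=m(1-m)\Big|\sum_l(F_1)_{il}\,\mathbb E\partial_lQ'_{lj}\Big|\le C\zeta\sum_l|(F_1)_{il}|b_l\le C\zeta .\qquad∎$$

We can now reduce both designs to denoising.

**Lemma 5.** *Fix $\sigma>0$ and $L$. Let $\mathcal W^*$ and $\Sigma$ be deterministic, with $\|\mathcal W^*\|\le1$, $\|\Sigma\|_{\rm op}\le L/M$ and $\operatorname{Tr}\Sigma\le4$. For entry sampling, assume that $\Sigma$ is flat. Let $t$ solve $f_\Sigma=\psi$, and put $e=\psi(t)$, $\tau=t/M$ and $H=\Sigma(\tau I+\Sigma)^{-1}$. Then:*

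1. *With $C$ independent of $L$,*
$$\mathbb E\min(\|\hat{\mathcal W}_\Sigma-\mathcal W^*\|^2,4)\le e+C(R_\tau(H,\mathcal W^*)-e)_++o(1).$$
2. *The Bayes risk of the prior $N(0,\Sigma)$ is at least $e-o(1)$.*
3. *Its Bayes risk from noiseless responses is at least $e-L\sigma^2/(\sigma^2+e)-o(1)$.*

*Proof.* Note that $e=\tau\operatorname{Tr}H$ and $\sigma^2\le t\le4+\sigma^2$.

*Claims 1 and 2 for Gaussian design.* The error $\hat{\mathcal W}_\Sigma-\mathcal W^*$ minimizes, over $\Delta\in-\mathcal W^*+\operatorname{range}\Sigma$,
$$V(\Delta)=\frac{\|\sigma\xi-\mathfrak X\Delta\|^2}{\sigma^2M}+p(\Delta),\qquad p(\Delta)=\frac{\|\Sigma^{-1/2}(\mathcal W^*+\Delta)\|^2}M .$$
For independent standard Gaussian $z\in\mathbb R^M$, $g\in\mathbb R^N$ and $g_0\in\mathbb R$, put
$$V'(\Delta)=\frac{\big(\|z\|\sqrt{\sigma^2+\|\Delta\|^2}-\langle g,\Delta\rangle-\sigma g_0\big)_+^2}{\sigma^2M}+p(\Delta).$$
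The convex Gaussian min-max theorem [17] gives $\mathbb P(\min V<x)\le2\mathbb P(\min V'\le x)$ for minima over a closed set. If the set is convex, it also gives $\mathbb P(\min V>x)\le2\mathbb P(\min V'\ge x)$.

Put $\kappa=\|H\|^2/M$, and note that $\kappa\le\operatorname{Tr}H/M=1-\sigma^2/t$. Define
$$\gamma^2=\frac{\sigma^2+\|(I-H)\mathcal W^*\|^2}{1-\kappa},\qquad\Delta_0=-(I-H)\mathcal W^*+\frac{\gamma Hg}{\sqrt M}.$$
Chebyshev's inequality gives
$$\|\Delta_0\|^2=\gamma^2-\sigma^2+o_P(1),\qquad\langle g,\Delta_0\rangle/\sqrt M=\gamma(1-\sigma^2/t)+o_P(1).$$
It also shows that $p(\Delta_0)$, and hence $V'(\Delta_0)$, is deterministic up to $o_P(1)$.

The first term of $V'$ therefore has gradient $(2/t)(\Delta_0-\gamma g/\sqrt M)$ at $\Delta_0$, up to an error $w=o_P(1)\Delta_0+o_P(1)g/\sqrt M$. On the range of $\Sigma$, the main part cancels the gradient of $p$ exactly. Moreover, $M\langle w,\Sigma w\rangle=o_P(1)$. Since the first term of $V'$ is convex and $p$ is quadratic, we obtain
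$$V'(\Delta)\ge V'(\Delta_0)+\|\Delta-\Delta_0\|^2/(2L)-o_P(1)$$
uniformly in $\Delta$. Apply the comparison theorem to the whole affine space, and to the subset on which $\|\Delta\|^2$ differs from $\gamma^2-\sigma^2$ by at least a fixed amount. This gives
$$\|\hat{\mathcal W}_\Sigma-\mathcal W^*\|^2=\gamma^2-\sigma^2+o_P(1)=e+\frac{R_\tau(H,\mathcal W^*)-e}{1-\kappa}+o_P(1),$$
which proves claim 1. The argument only needs $\|\mathcal W^*\|$ to be bounded. Under the prior, $R_\tau(H,\mathcal W^*)$ has mean $e$ and variance $O(1/M)$. Since $\hat{\mathcal W}_\Sigma$ is the Bayes estimator, Fatou's lemma gives claim 2.

*Claims 1 and 2 for completion.* Replacing $\Sigma$ by $\Sigma+\beta I/M$ changes the risks and $t$ by $O(\beta)$, uniformly in $N$. We may therefore assume that $P=(N\Sigma)^{-1}$ has its spectrum in a fixed compact subset of $(0,\infty)$. Let $D$ be the diagonal sampling mask, and put $G=(P+D/\sigma^2)^{-1}$. The posterior covariance is $G/N$. Let $G^i$ be $G$ with $D_i$ set to zero, and let $g_i=G^i_{ii}$.

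The matrix $G$ is uniformly approximated by polynomials in $P+D/\sigma^2$. Each such polynomial is a combination, with bounded coefficients, of $I$ and of alternating products of $T$ and traceless polynomials in $P$. By flatness and Lemma 4, only $I$ and $T$ contribute to its diagonal in the limit. Conditioning on $D_i=0$, we conclude that $\max_i\|g_i-\bar g\|_{L^2}\to0$ for a deterministic sequence $\bar g$.

Put $\omega=m/(\sigma^2+(1-m)\bar g)$. For a deterministic vector $w$, the Sherman–Morrison formula gives $(Gw)_i=(G^iw)_i/(1+D_ig_i/\sigma^2)$. Hence
$$\mathbb E\big[(D_i/\sigma^2-\omega)(Gw)_i\big]=\mathbb E\Big[(G^iw)_i\Big(\frac{m(1-\omega\sigma^2)}{\sigma^2+g_i}-(1-m)\omega\Big)\Big].$$
The inner bracket vanishes at $g_i=\bar g$, so the right side is $o(1)\|(Gw)_i\|_{L^2}$. Summing squares over $i$ gives $\|\mathbb E(D/\sigma^2-\omega I)G\|_{\rm op}\to0$. Consequently,
$$\mathbb EG=(P+\omega I)^{-1}+o(1)\quad\text{in spectral norm.}\tag{8}$$
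The same rank-one formula gives $\mathbb E\operatorname{tr}G=\psi(m/\omega)+o(1)$, while (8) gives $\mathbb E\operatorname{tr}G=f_\Sigma(m/\omega)+o(1)$. By (7), we may take $\omega=m/t$. This proves claim 2.

Now apply (8) to $P+\theta I$. The corresponding $\omega(\theta)$ solves $\operatorname{tr}(P+(\theta+\omega)I)^{-1}=\psi(m/\omega)$. Both matrices in (8) have bounded second derivatives in $\theta$, so finite differences give
$$\mathbb EG^2=c(P+\omega I)^{-2}+o(1),\qquad c=1+\omega'(0).$$
Differentiating the equation for $\omega(\theta)$ gives
$$0\le1-\frac1c=\frac{\omega\operatorname{tr}(P+\omega I)^{-2}}{t\psi'(t)}\le\frac{\psi(t)}{t\psi'(t)} .$$
The last ratio is bounded away from one, so $1\le c\le C$. Finally, $P(P+\omega I)^{-1}=I-H$, and the bias-variance decomposition reads
$$\mathbb E\|\hat{\mathcal W}_\Sigma-\mathcal W^*\|^2=\mathbb E\operatorname{tr}G+\big\langle P(\mathbb EG^2)P,\ \mathcal W^*\mathcal W^{*\top}-\Sigma\big\rangle=e+c\big(R_\tau(H,\mathcal W^*)-e\big)+o(1).$$

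*Claim 3.* Put $F=\mathfrak X\Sigma^{1/2}$ and $\Pi_\sigma=F^\top(\sigma^2I+FF^\top)^{-1}F$. Let $\Pi_0\succeq\Pi_\sigma$ project onto the row space of $F$. The rank of $\Pi_0$ is at most the number of observations. Removing the noise therefore lowers the trace of the posterior covariance by
$$\langle\Sigma,\Pi_0-\Pi_\sigma\rangle\le\frac LM\sigma^2\operatorname{Tr}(\sigma^2I+FF^\top)^{-1}=\frac LM\sum_i\frac{\sigma^2}{\sigma^2+g_i}.$$
The sum is over the observations, and $g_i$ is the posterior variance of $\langle\mathcal X_i,\mathcal W^*\rangle$ given the others. It suffices to show that $g_i\ge e-o_P(1)$.

For completion, this follows from $g_i\ge G_{ii}$ and the concentration proved above. For Gaussian design, $g_i$ has conditional variance $O(1/M)$, and its conditional mean is at least the trace of the posterior covariance. One observation changes that trace by at most $L/M$, so it concentrates by the Efron–Stein inequality. Its mean is at least $e-o(1)$ by claim 2. ∎

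*Proof of Theorem 3.* We assume $\sigma>0$ until the last step. Fix a small $\eta>0$.

*Step 1: Gram matrices under (G).* Set aside $M'=\lceil\eta M\rceil$ observations, and form $\mathcal Y=\sum_iy_i\mathcal X_i/M'$ from them. The components of the $\mathcal X_i$ orthogonal to $\mathcal W^*$ are independent of the responses. Given the responses, we can thus write
$$\mathcal Y=\mathcal W'+\sqrt{\tau_0}\mathcal Z,\qquad\tau_0=\sum_iy_i^2/M'^2,$$
where $\mathcal W'$ is a multiple of $\mathcal W^*$ and $\|\mathcal W'-\mathcal W^*\|^2=O_P(\tau_0)$. Lemma 3 and the remark after it give $\delta_1=o_P(1)$. Using only the remaining observations below changes $\Phi_{t/M}$ by $O(\eta)$.

*Step 2: Gram matrices under (C).* Draw a set $\Omega$ that contains each position independently with probability $1/\log N$, and use only the observations in $\Omega$. Let $p=m/\log N$. Let $\mathcal Y$ equal $y_i/p$ at these positions and zero elsewhere. Let $\hat S_k$ be $Y_{(k)}Y_{(k)}^\top/N$, with its $j$th diagonal entry replaced by the sum of $(y_i^2-\sigma^2)/(pN)$ over these positions in slice $j$. This estimate is unbiased. Put $\tilde S_k=(\hat S_k)_+$.

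Write $\ell$ for any fixed power of $\log N$. Contracting mode $k$ with a uniform unit vector multiplies the squared norm of a tensor by at most $C\log N/n_k$, except with probability $N^{-2}$. Thus all entries of $\sqrt N\mathcal W^*$ are bounded by $\ell$ with probability tending to one. Truncating the noise at $\log N$ has negligible effect.

Given $\mathcal W^*$, the matrix $n_kY_{(k)}Y_{(k)}^\top/N$ is then an average of $\bar n_k$ independent positive semidefinite matrices of norm at most $n_k\ell$. Its mean is at most $n_kS_k+\ell I$. Conjugate by $U=(I+n_kS_k)^{-1/2}$ and apply the matrix Bernstein inequality [19]. Treat the diagonal correction by Hoeffding's inequality. We obtain
$$\|Un_k(\hat S_k-S_k)U\|_{\rm op}=O_P\big(\ell\sqrt{n_k/\bar n_k}\big)=o_P(1).$$
It follows that
$$\delta_1=o_P(1),\qquad\|(I+n_k\tilde S_k)^{-1}-(I+n_kS_k)^{-1}\|_{\rm op}=o_P(1).\tag{9}$$

To make the next step independent of this one, redraw the mask inside $\Omega$ and set the responses there to zero. Compared with true responses, this changes $\hat{\mathcal W}_\Sigma$ by $o(1)$ in mean square whenever $M\|\Sigma\|_{\rm op}$ is bounded.

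*Step 3: The upper bound.* We work on the event $\delta_1\le1$. The solution of (2) with $\tau=t/M$ is continuous in $t$, and $\tau\operatorname{Tr}H\le\operatorname{Tr}\Sigma\le4$. Bisection therefore finds $t\in[\sigma^2,4+\sigma^2]$ with $\tau\operatorname{Tr}H=\psi(t)$. We return $\hat{\mathcal W}_\Sigma$ projected onto the unit ball.

Under (C), we must check that $\Sigma$ is flat. First consider a fixed operator $F$ of bounded norm, conjugated by the product of the Haar rotations. Its $(i,j)$ entry has mean $1_{i=j}\operatorname{tr}F$ and is Lipschitz in at most two rows of each rotation. Concentration of measure and a union bound show that all entries are uniformly within $o_P(1)$ of their means.

Next, put $x=n_k\tilde s_{kj}$. Condition (5) has the form $\Gamma_k(a_{kj})\le x+2\eta a_{kj}$, with equality if $a_{kj}>0$. Here $\Gamma_k$ is continuous, nonincreasing and at most $t/(m\sqrt\eta)$. Hence $A_k=a_k(n_k\tilde S_k)$ for a $(2\eta)^{-1}$-Lipschitz function $a_k$ that vanishes beyond $t/(m\sqrt\eta)$.

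These functions belong to a compact family. By (9) and polynomial approximation, replacing $\tilde S_k$ by $S_k$ inside $a_k$ changes $M\Sigma$ by $o_P(1)$ in spectral norm. Applying the concentration statement to a finite net of the choices of $(t,a_1,\dots,a_K)$ proves flatness in probability.

For both designs, Lemma 5 and (4) now bound the conditional risk by $\psi(t)+C\eta+o_P(1)$. Also, (4) gives $\psi(t)\le\Phi_{t/M}(s)+C\eta+o_P(1)$. By (7), the risk is at most $e^*(s)+C\eta+o(1)$.

*Step 4: The lower bound.* Use the prior of Lemma 2 with $\tau=t^*/M$. Under (C), reveal the rotations to the estimator. The resulting covariance $\Sigma$ is flat by the concentration statement in Step 3. We have $f_\Sigma(t^*)\ge\psi(t^*)-2\varepsilon-o(1)$. By (7) and Lemma 5, the Bayes risk is at least $e^*(s)-C\varepsilon-o(1)$. We may assume that the estimator lies in the unit ball, so draws outside $\Theta(s)$ contribute $o(1)$.

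*Step 5: No noise.* Let $v$ be feasible in (1), and put $q(t)=\sum_iv_i/(t+Mv_i)$. Since $\sum_iv_i\le1$, the Cauchy–Schwarz inequality gives $-q'\ge q^2$. Thus $t/f_\Sigma(t)=1/q(t)$ increases with slope at least one. Taking the minimum over $v$, the same is true of $t/\Phi_{t/M}(s)$.

Let $t_0$ and $t_\sigma$ be the values of $t^*$ at noise levels $0$ and $\sigma\in(0,1]$. The slope bound gives $t_\sigma-t_0\le\sigma^2/(t_\sigma-\sigma^2)$, and hence $t_\sigma\le t_0+2\sigma$. Since $\psi(t)\le t$, adding a little artificial noise proves the upper bound.

For the lower bound, we may assume that $t_0$ is bounded away from zero. Take the prior of Lemma 2 with $\tau=t_0/M$ and small $\varepsilon$. Eventually $t_0/f_\Sigma(t_0)\le1+4\varepsilon$, so $f_\Sigma(t')\ge t'$ at $t'=t_0-4\varepsilon$. For every $\sigma>0$, the solution of $f_\Sigma=\psi$ therefore exceeds $t'$, and Lemma 5 applies with $e\ge t'$ and $L=1/\varepsilon$. Use its third claim, and let $N\to\infty$, $\sigma\to0$ and $\varepsilon\to0$ in this order. ∎

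## 4 Examples

In this section, we evaluate the theory for tensors of order $K\ge3$ with $n_1=\dots=n_K=n\to\infty$.

### 4.1 The overlapped Schatten 1-norm ball

Let $\mathbb B=\{\mathcal W:|||\mathcal W|||_{S_1}\le B\}$. Blei's inequality [3] states that, for any nonnegative array $v$,
$$\Big(\sum_iv_i^{K/(K+1)}\Big)^{(K+1)/(2K)}\le\prod_{k=1}^K\Big(\sum_j\Big(\sum_{i:\,i_k=j}v_i\Big)^{1/2}\Big)^{1/K}.$$
If $v$ is feasible for the profile of a tensor in $\mathbb B$, the right side is at most $B$ by the AM–GM inequality. We also have
$$\frac{\tau v}{\tau+v}\le\frac{\tau}{K+1}\Big(\frac{Kv}\tau\Big)^{K/(K+1)},$$
with equality at $v=\tau/K$. Every tensor in $\mathbb B$ therefore satisfies
$$\Phi_\tau\le\frac\tau{K+1}\Big(\frac{KB^2}\tau\Big)^{K/(K+1)},\qquad\rho(x)\le KB\sqrt x .\tag{10}$$

**Theorem 4.** *Consider noisy tensor decomposition over $\mathbb B$. Put $r=(KB^2/\sigma^2)^{1/(K+1)}$, and assume that $r\le n$ and $r^{K-1}/(n\log n)\to\infty$.*

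1. *The minimax risk is $(1+o(1))\,\sigma^2r^K/(K+1)$.*
2. *If $r^{K-1}/\sqrt N\to\infty$, the estimator of Theorem 2 attains this risk when $\varepsilon\to0$ slowly enough.*
3. *For every $\lambda$, the minimizer of $\frac12\|\mathcal Y-\mathcal W\|^2+\lambda|||\mathcal W|||_{S_1}$ has worst-case risk at least $c_K\sigma^2r^K\min\{r,(n/r)^{(K-1)/2}\}$, where $c_K>0$.*
4. *Let $r^{K-1}\le N^{1/2-3\gamma}$ for a fixed $\gamma>0$. A polynomial-time estimator with worst-case risk $O(\sigma^2r^K)$ yields a polynomial-time test, with vanishing error, for a uniformly random rank-one signal of some norm $O(N^{1/4-\gamma})$ in standard Gaussian noise.*

The test in the last claim is conjectured not to exist; see [10].

*Proof.* *Claims 1 and 2.* Take the profile that has $\lfloor r\rfloor$ values equal to $\sigma^2\lfloor r\rfloor^{K-1}/K$ in each mode, and zeros otherwise. Its class lies in $\mathbb B$. The array equal to $\sigma^2/K$ on a cube of side $\lfloor r\rfloor$ is feasible, so Theorem 2 gives the lower bound. Claim 2 then follows from Theorem 2 and (10).

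For the upper bound in the full range, put $x=\sigma\sqrt{n\log n}$. In the optimal filter of Lemma 1, raise $a_{kj}$ to one whenever $\sqrt{s_{kj}}\le x$. This costs at most $KBx$ and leaves each $I-A_k$ with rank at most $KB/x$. Filters with this rank bound have an $N^{-C}$-net of log-cardinality $O(nB\log n/x)$.

Any finite family of at least two linear estimators with spectral norms at most one can be aggregated with excess risk at most $C\sigma^2$ times its log-cardinality [1]. By (10), the resulting risk is at most $\sigma^2r^K/(K+1)+O(Bx)$. Our assumption implies $Bx=o(\sigma^2r^K)$.

*Claim 3.* Put $\lambda_0=\sigma n^{(K-1)/2}$, $p=\lceil B/\lambda_0\rceil\le n$ and $b=B/p$. Let $\mathcal W^*$ be diagonal with $p$ entries equal to $b$, and let $\Delta=\hat{\mathcal W}-\mathcal W^*$. Optimality gives $\sigma\mathcal Z-\Delta=\lambda\mathcal G$, where $\mathcal G$ is an average of Schatten 1-norm subgradients at the unfoldings of $\hat{\mathcal W}$. In particular, $\|\mathcal G\|\le\sqrt n$. If $\lambda\le\lambda_0/2$, then with high probability $\|\Delta\|\ge\sigma\sqrt N/3\ge b\sqrt p/3$.

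Now let $\lambda>\lambda_0/2$. The best rank-$p$ approximation of $\hat W_{(k)}$ is within $2\sqrt{2p}\|\Delta\|$ of $W^*_{(k)}$ in Schatten 1-norm. Its inner product with the mode-$k$ subgradient equals its Schatten 1-norm. Hence $\langle\mathcal G,\mathcal W^*\rangle\ge pb-6\sqrt p\|\Delta\|$. If $\|\Delta\|\le b\sqrt p/12$, it follows that
$$\sigma\langle\mathcal Z,\mathcal W^*\rangle/\|\mathcal W^*\|\ge\lambda_0\sqrt p/6,$$
which has vanishing probability. In both cases, the risk is at least a constant times $pb^2\ge\min(B^2,B\lambda_0)/2$.

*Claim 4.* Put $b=\min(B,\sigma N^{1/4-\gamma})$ and $p=\lfloor B/b\rfloor\le r$. Then $\sigma^2r^K=o(pb^2)$, $p^2=o(N)$ and $b/(\sigma\sqrt p)\to\infty$.

Suppose that we observe either $0$ or $b\,\mathcal U_1$ in noise of variance $\sigma^2/2$, where $\mathcal U_1$ is a uniform unit rank-one tensor. Split the observation into independent copies $\mathcal T,\mathcal T'$ with noise variance $\sigma^2$. Draw further independent tensors $\mathcal U_2,\dots,\mathcal U_p$, and run the estimator on $\mathcal T+b\sum_{j\ge2}\mathcal U_j$.

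When the signal is present, the target $\mathcal W^*=b\sum_j\mathcal U_j$ lies in $\mathbb B$. The Gram matrix of the $\mathcal U_j$ is $I+o_P(1)$ in Frobenius norm, so $\sum_j\langle\hat{\mathcal W}-\mathcal W^*,\mathcal U_j\rangle^2=o_P(pb^2)$. By exchangeability, $\langle\hat{\mathcal W},\mathcal U_1\rangle=b(1+o_P(1))$. Also, $\|\hat{\mathcal W}\|=O_P(b\sqrt p)$. The statistic $\langle\hat{\mathcal W},\mathcal T'\rangle/(\sigma\|\hat{\mathcal W}\|)$ therefore diverges. Without the signal, it is standard normal. ∎

### 4.2 Where generalization begins

Theorem 3 gives the optimal error curve in closed form for two natural classes.

**Corollary 1.** *Consider noiseless observations of a tensor with $\|\mathcal W^*\|\le1$, under Gaussian design or the completion model (C).*

1. *If the mode ranks are at most $r_1,\dots,r_K\in\{1,\dots,n\}$ and $\sqrt N\max_kr_k=o(M)$, the minimax risk is*
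$$\Big(1-\frac M{r_1\cdots r_K}\Big)_++o(1).$$
2. *If $|||\mathcal W^*|||_{S_1}\le B$, with $1\le B^{2K}\le(K+1)M\le N$ and $B^2\sqrt N=o(M)$, the minimax risk is*
$$\frac K{K+1}\,\frac{B^2}{((K+1)M)^{1/K}}+o(1).$$

*Both values are attained, up to any fixed $\varepsilon>0$, in polynomial time.*

*Proof.* In both cases $\rho(\nu/M)\to0$ uniformly over the class. The estimator of Theorem 3 does not depend on the profile, so it suffices to maximize (6).

In the first case, put $d=\prod_kr_k$. Jensen's inequality gives $\Phi_\tau\le d\tau/(1+d\tau)$, with equality when $s_{kj}=1/r_k$ for $j\le r_k$. Solving (6) gives the claim.

In the second case, (6) and (10) give the upper bound. For the lower bound, put $p=\lceil((K+1)M)^{1/K}\rceil$, and take $p$ values equal to $B^2/p^2$ in each mode. This profile has $e^*=(B^2/p)(1-M/p^K)$. ∎

At a fixed normalized rank $\alpha$, the error of optimal completion thus decreases linearly in the observed fraction and reaches zero at $m=\alpha^K$. No assumption on the condition number of the core is needed. For $K=3$ and $\alpha=0.2$, this limiting threshold is $0.008$. The experiments in [18], at $n=50$, needed a fraction of about $0.3$ for convex tensor decomposition.

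## 5 Conclusion

We have shown that the concave program (1) determines the minimax error of tensor estimation under constraints on the singular values of the unfoldings, whenever the remainder $\rho$ is negligible. Its dual gives a polynomial-time estimator that adapts to these singular values. The same program governs noisy tensor decomposition, random Gaussian design and completion.

Several questions remain. Our results do not give the leading constant at bounded rank, where the cost of the factor matrices dominates. The completion theorem assumes random rotations and a constant sampling fraction, and it gives vanishing error rather than exact recovery. It would also be useful to treat constraints on unfoldings that group several modes, as in tensor trains and tensor rings, where the dual variables need not commute.

## References

[1] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 46, 2018.

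[2] P. Biane. Processes with free increments. *Math. Z.*, 227, 1998.

[3] R. C. Blei. Fractional Cartesian products of sets. *Ann. Inst. Fourier*, 29, 1979.

[4] L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 2016.

[5] D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE T. Inform. Theory*, 59, 2013.

[6] D. L. Donoho and M. Gavish. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*, 42, 2014.

[7] D. Gerard and P. Hoff. Adaptive higher-order spectral estimators. *Electron. J. Statist.*, 11, 2017.

[8] R. Han, R. Willett, and A. R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. *Ann. Statist.*, 50, 2022.

[9] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 2022.

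[10] S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. In *Proc. FOCS*, 2017.

[11] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1, 2018.

[12] C. Lee and M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.

[13] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 71, 2018.

[14] C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. In *Proc. ICML*, 2014.

[15] R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52, 2024.

[16] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

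[17] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Proc. COLT*, 2015.

[18] R. Tomioka, T. Suzuki, K. Hayashi, and H. Kashima. Statistical performance of convex tensor decomposition. In *Advances in NIPS 24*, 2011.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[20] D. Xia, M. Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 49, 2021.

[21] A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE T. Inform. Theory*, 64, 2018.

[22] Q. Zheng and R. Tomioka. Interpolating convex and non-convex tensor decompositions via the subspace norm. In *Advances in NIPS 28*, 2015.
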